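# Lower bounds and the price of local adaptation in one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well an estimate satisfying the propagation condition can follow a structural break when the loss is the fitted likelihood. A finite-sample lower bound is proved for every one-parameter exponential family and every deterministic switching regime model, with no compactness or moment assumption. For breaks on the grid of intervals, an explicit procedure nearly attains it. We then compute the price of adapting between a fixed interval length $n$ and a length $N\to\infty$ over the whole parameter range, with loss power $r$. It is asymptotically $r\log N$ in the Gaussian and Poisson models, $\frac{nr}{n+r}\log N$ in the Bernoulli model and $2r\log N$ in the inverse Gaussian model. In the volatility model it is asymptotically $r\log N$ for $r<n/2$ and infinite otherwise. Further examples have a finite but arbitrarily fast growing price, or an infinite price for all $n<N$ and $r$.

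**AMS subject classifications:** Primary 62M10; secondary 62C20, 62F10.

**Keywords and phrases:** Adaptive estimation, Exponential family, Fitted likelihood, Propagation, Lower bound, Critical values, Oracle.

## Introduction

Locally parametric methods estimate the current parameter of a time series from the longest recent interval that looks homogeneous. Examples are local change point detection (LCP; Mercurio and Spokoiny, 2004), local model selection (LMS; Lepski, 1990; Katkovnik and Spokoiny, 2008) and stagewise aggregation (SA; Belomestny and Spokoiny, 2007). They are tuned by a *propagation condition*, which bounds the $r$-th moment of the loss when the parameter is constant. The loss that must then be accepted after a break is the price of adaptation.

For Gaussian observations this price is logarithmic (Lepski, 1990; Brown and Low, 1996), and sharp constants are known (Bickel, 1983; Lepski and Spokoiny, 1997; Armstrong et al., 2023). Spokoiny and Vial (2009) bound the Gaussian critical values from both sides. For the volatility model, Spokoiny (2009) gives an upper bound containing the term $2r\log(N_K/N_k)$, where $N_k$ are the interval lengths. Becker and Mathé (2013) study propagation in exponential families with a compact parameter set.

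Elagin (2008) treats LCP, LMS and SA together for an arbitrary exponential family. The parametric risk bound in that paper is the same for all families. The oracle results, however, are stated under a compactness condition, and in terms of critical values found by simulation. This raises the question whether adaptation is as universal as the parametric bound.

We show that a nearly optimal *procedure* is universal, while the *price* is not. Let $T$ be the log likelihood ratio statistic for the true breaks. Up to a polynomial factor, propagation confines any estimate, with high probability, to the set where the $r$-th power of the fitted likelihood is at most $e^T$. Successive projections onto sets of this size satisfy the propagation condition in every family. For breaks on the grid, and above a small threshold, they are with high probability at least as accurate as any stepwise procedure calibrated with a larger power.

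The price itself can be infinite. For the five models of Elagin (2008), we determine its leading constant for a fixed short interval and find exactly when it is finite. The Gaussian constant is classical and is included for comparison.

Several ideas are borrowed. The change of measure is that of constrained risk inequalities (Brown and Low, 1996; Duchi and Ruan, 2018). Grünwald (2024) showed that controlling a risk under the null hypothesis amounts to keeping the loss below an e-variable, that is, a nonnegative statistic with null mean at most one. Hao et al. (2023) construct e-variables for homogeneity in exponential families, and Ramdas (2026) compares a particular one with $e^T$ on finite alphabets. Projection onto an interval goes back to Efron and Morris (1971). The main new tool here is a prior on the null hypothesis that bounds *all* e-variables in terms of $T$, with constants free of the family and of the sample sizes.

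Section 1 states the problem. Sections 2 and 3 define the procedure and its critical values. Section 4 contains the general lower and upper bounds, and Section 5 evaluates the price in particular models.

## 1. Model and set-up

### 1.1. Exponential family and fitted likelihood

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$ that is not concentrated at one point. Let $\Upsilon$ be an open interval on which $d(v)=\log\int e^{vy}\nu(dy)$ is finite, and put $P_v(dy)=e^{vy-d(v)}\nu(dy)$. Given the past, the observation $Y_t$ has law $P_{v_t}$, where $v_t\in\Upsilon$ is predictable. We write $\mathbf P_v$ and $\mathbf E_v$ when $v_t\equiv v$.

For an interval $I$ with $N_I$ observations and sum $S_I$, define
$$\ell_I(v)=vS_I-N_Id(v),\qquad L_I(v)=\sup_{w\in\Upsilon}\ell_I(w)-\ell_I(v).$$
The *fitted likelihood* $L_I$ is convex and has infimum zero. It satisfies (Polzehl and Spokoiny, 2006)
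$$\mathbf P_v\{L_I(v)>z\}\le 2e^{-z},\qquad z>0.\tag{1}$$
Indeed, each event $\{\ell_I(w)-\ell_I(v)>z\}$ has probability at most $e^{-z}$. These events are nested half-lines in $S_I$ for $w>v$, and likewise for $w<v$. By absolute continuity, $L_I$ is almost surely finite under every law of the model.

### 1.2. Switching regimes

Let $\mathcal B$ be a partition of $I$ into consecutive blocks $B_1,\dots,B_J$, with $J\ge2$. In a *regime model* on $\mathcal B$, the parameter has a nonrandom value $a_j$ on $B_j$. The associated statistic is
$$T_{\mathcal B}=\sum_j\sup\ell_{B_j}-\sup\ell_I\ge0 .$$
For $J=2$ this is the LCP statistic. For every $v$,
$$\sum_jL_{B_j}(v)=T_{\mathcal B}+L_I(v).\tag{2}$$

### 1.3. Propagation and the price of adaptation

Let $I_1\subset\dots\subset I_K$ have a common right edge and lengths $N_1<\dots<N_K$. Write $L_k=L_{I_k}$, and similarly $S_k$ and $\ell_k$. A *procedure* is a sequence of estimates $\hat v_1,\dots,\hat v_K\in\Upsilon$ in which $\hat v_l$ depends only on the observations in $I_l$ and on independent randomization.

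**Condition 1 (Propagation with power $r>0$ and level $A>0$).** *For all $v\in\Upsilon$ and $l\le K$,*
$$\mathbf E_vL_l(\hat v_l)^r\le A.$$

This is the form used by Spokoiny (2009). Condition 2 of Elagin (2008), imposed at every parameter value, implies it with $A=2\alpha r\Gamma(r)$. This consequence is what the proof of Theorem 9 there uses.

To define the price, take $K=2$, $N_1=n$ and $N_2=N$. Let $\mathbf Q_{a,b}$ have parameter $b$ on $I_1$ and $a$ on $I_2\setminus I_1$.

**Definition (Price of adaptation).** *The price $\mathfrak p(n,N)$ is the infimum of all $z$ for which some procedure satisfying Condition 1 has*
$$\mathbf Q_{a,b}\{L_1(\hat v_2)\le z\}\ge1/2\quad\text{for all }a,b\in\Upsilon .$$
*It is infinite if there is no such $z$.*

Only a median is controlled, so lower bounds on $\mathfrak p$ carry over to stronger guarantees. For instance, suppose that a procedure satisfying Condition 1 obeys an oracle inequality $\mathbf E\log(1+L_1(\hat v_2)^r/\mathfrak z^r)\le C$ under every $\mathbf Q_{a,b}$. Markov's inequality then forces $\mathfrak z\ge e^{-2C/r}\mathfrak p(n,N)$.

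## 2. Adaptive estimation method

Let $R_l>0$ be critical values, where $R_l$ may depend on the observations in $I_l$. The set
$$\mathcal C_l=\{v\in\Upsilon: L_l(v)^r\le R_l\}$$
is a nonempty interval, closed in $\Upsilon$. Fix any $\hat v_0\in\Upsilon$. *Stagewise projection* (SP) takes $\hat v_l$ to be the point of $\mathcal C_l$ nearest to $\hat v_{l-1}$.

Put $Z_{k,l}=\inf\{L_k(v):v\in\mathcal C_l\}$. The point $\hat v_l$ lies between $\hat v_{l-1}$ and any point of $\mathcal C_l$. By convexity, $L_k(\hat v_l)\le\max\{L_k(\hat v_{l-1}),Z_{k,l}\}$, and therefore
$$\max_{l\ge k}L_k(\hat v_l)\le\max\Big\{L_k(\hat v_k),\ \max_{l>k}Z_{k,l}\Big\}.\tag{3}$$
If $I_k$ is a block of a partition $\mathcal B$ of $I_l$, letting $L_l(v)\to0$ in (2) gives
$$Z_{k,l}\le T_{\mathcal B}.\tag{4}$$

## 3. Critical values

The set $\mathcal C_l$ should grow with the evidence against homogeneity. For $t\ge0$ define the increasing function
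$$\phi_J(t)=2^{-J}\int_0^1s^Je^{(1-s)t}\,ds .$$
Restricting the integral to $s\le1/(1+t)$ and using $e(J+1)2^J\le4^{J+1}$, we get
$$\phi_J(t)\ge e^t(4+4t)^{-J-1}.\tag{5}$$

A *grid partition* $\mathcal B$ of $I_l$ has its breaks at the left edges of the intervals $I_k$, $k\in M$, for a nonempty set $M\subset\{1,\dots,l-1\}$. It has $|\mathcal B|=|M|+1$ blocks and receives the weight $w_{\mathcal B}=\prod_{k\in M}(l-k+1)^{-2}$. From now on SP uses
$$R_1=A,\qquad R_l=A\sum_{\mathcal B}w_{\mathcal B}\,\phi_{|\mathcal B|}(T_{\mathcal B})\quad(l\ge2),\tag{6}$$
where the sum runs over the grid partitions of $I_l$. No simulation is needed.

**Theorem 1 (Propagation property).** *In every exponential family, SP satisfies Condition 1.*

**Proof.** By (1), $\mathbf E_ve^{(1-s)L_B(v)}\le2/s$ for $0<s\le1$. Identity (2) and the independence of the blocks give $\mathbf E_ve^{(1-s)T_{\mathcal B}}\le(2/s)^{|\mathcal B|}$. Hence $\mathbf E_v\phi_{|\mathcal B|}(T_{\mathcal B})\le1$.

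The weights sum to at most $\prod_{i\ge2}(1+i^{-2})-1<1$, because $\sum_{i\ge2}i^{-2}<\log2$. Thus $\mathbf E_vL_l(\hat v_l)^r\le\mathbf E_vR_l\le A$. □

## 4. Theoretical properties of adaptive estimates

This section establishes three facts:

(a) no procedure satisfying Condition 1 can move much further than SP is allowed to (lower bound);

(b) consequently SP is nearly optimal in each regime model on the grid (optimality result);

(c) an upper bound on the second derivative of the variance function can take the place of compactness (oracle result).

### 4.1. Lower bound

**Theorem 2 (Lower bound).** *In any exponential family, let $\mathbf Q$ be a regime model on a partition $\mathcal B$ of $I$ into $J$ blocks, and let $T=T_{\mathcal B}$. Let $\zeta\ge0$ be a possibly randomized function of the observations in $I$, with $\mathbf E_v\zeta\le A$ for all $v$. Then for $0<\delta<1$, with $\mathbf Q$-probability at least $1-\delta$,*
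$$\zeta\le\bar R:=\frac{11JA}{\delta}\Big(T+J\log\frac{4J}{\delta}+2\Big)^2e^{T}.\tag{7}$$
*In particular, if $I=I_l$, any procedure $(\check v_l)$ satisfying Condition 1 obeys, with the same probability,*
$$L_k(\check v_l)\ge\inf\{L_k(v):L_l(v)^r\le\bar R\}\quad\text{for all }k\le l.$$

**Proof.** Put $f_j(v,s)=(a_j-v)s-N_{B_j}\{d(a_j)-d(v)\}$, so that
$$F(v):=\log\frac{d\mathbf Q}{d\mathbf P_v}=\sum_jf_j(v,S_{B_j})=\sum_j\{L_{B_j}(v)-L_{B_j}(a_j)\}.$$
Let $a_{(1)}\le\dots\le a_{(J)}$ be the ordered regime values. Let $v^*$ minimize $F$ on $[a_{(1)},a_{(J)}]$. We shall approximate this random point by a member of a nonrandom weighted net.

*Step 1: $F(v^*)\le T$.* Given $w\in\Upsilon$, let $w'$ be the nearest point of $[a_{(1)},a_{(J)}]$. It lies between $w$ and each $a_j$. By convexity and nonnegativity,
$$L_{B_j}(w')\le L_{B_j}(w)+L_{B_j}(a_j).$$
With (2), this gives $F(w')\le T+L_I(w)$. Take the infimum over $w$.

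*Step 2: a nonrandom minorant.* Let $\eta=\delta/(4J)$. Choose quantiles $q_j^\pm$ with
$$\mathbf Q\{S_{B_j}<q_j^-\}\le\eta\le\mathbf Q\{S_{B_j}\le q_j^-\},\qquad \mathbf Q\{S_{B_j}>q_j^+\}\le\eta\le\mathbf Q\{S_{B_j}\ge q_j^+\}.$$
The event $G=\{q_j^-\le S_{B_j}\le q_j^+\text{ for all }j\}$ has probability at least $1-\delta/2$.

Fix a segment $\Gamma=[a_{(i)},a_{(i+1)}]$. Put $q_j=q_j^-$ if $a_j\ge a_{(i+1)}$. Otherwise $a_j\le a_{(i)}$, and we put $q_j=q_j^+$. For $v\in\Gamma$, the inequality $f_j(v,S_{B_j})\le f_j(v,q_j)$ has probability at least $\eta$. Since $\mathbf E_{\mathbf Q}e^{-f_j(v,S_{B_j})}=1$, it follows that $f_j(v,q_j)\ge\log\eta$.

The nonrandom convex function
$$H_\Gamma(v)=\sum_jf_j(v,q_j)+J\log(1/\eta)$$
is therefore nonnegative on $\Gamma$. Moreover,
$$F(v)+J\log(1/\eta)=H_\Gamma(v)+D_\Gamma(v),\qquad D_\Gamma(v)=\sum_j(a_j-v)(S_{B_j}-q_j).\tag{8}$$
The function $D_\Gamma$ is affine. On $G$ it is nonnegative throughout $\Gamma$.

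*Step 3: the net.* For each of the $J-1$ segments and each integer $m\ge1$, take the two endpoints of $\{v\in\Gamma:H_\Gamma(v)\le m\}$, if this set is nonempty. Give each of them the weight $1/\{2Jm(m+1)\}$. This defines nonrandom points $u$ with weights $\omega_u$ of total mass at most one.

Suppose that $G$ occurs. Choose $\Gamma\ni v^*$ and let $m=\lfloor H_\Gamma(v^*)\rfloor+1$. By (8) and Step 1,
$$m\le T+J\log(1/\eta)+1.$$
The point $v^*$ lies between the two net points belonging to $(\Gamma,m)$. As $D_\Gamma$ is affine, one of them, $u$, has $D_\Gamma(u)\le D_\Gamma(v^*)$. Also $H_\Gamma(u)\le m\le H_\Gamma(v^*)+1$. Hence $F(u)\le F(v^*)+1\le T+1$, and on $G$
$$W:=\sum_u\omega_ue^{-F(u)}\ge\frac{e^{-T-1}}{2J\,(T+J\log(1/\eta)+2)^2}.$$

*Step 4: change of measure.* We have $\mathbf E_{\mathbf Q}(\zeta W)=\sum_u\omega_u\mathbf E_u\zeta\le A$. Thus $\zeta W\le2A/\delta$ with probability at least $1-\delta/2$. Intersecting with $G$ and using $4e<11$ proves (7). For the last assertion take $\zeta=L_l(\check v_l)^r$. □

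### 4.2. Optimality after propagation

For a grid partition, the upper limit (7) and the corresponding term of (6) differ by a factor polynomial in $T$. Any increase of the power absorbs this factor once $T$ is large.

**Theorem 3 (Optimality of SP).** *In any exponential family, let $(\hat v_l)$ be SP with power $r$ and level $A$. Let $(\check v_l)$ be any procedure satisfying Condition 1 with a power $r'>r$ and a level $A'$. Let $\mathbf Q$ be a regime model on a grid partition of $I_K$ with $J$ blocks, the latest of which is $I_k$. Then for $0<\delta<1$, with $\mathbf Q$-probability at least $1-\delta$,*
$$\max_{l\ge k}L_k(\hat v_l)\le\max\Big\{\max_{l\ge k}L_k(\check v_l),\ \ CJ\log\frac K\delta,\ \ \Big(\frac{2A}\delta\Big)^{1/r}\Big\},$$
*where $C$ depends only on $r,r',A,A'$.*

The competitor may be designed with full knowledge of $\mathbf Q$. For geometrically growing intervals and fixed $J$ and $\delta$, the two threshold terms are $O(\log\log N_K)$.

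**Proof.** The interval $I_k$ is homogeneous. By Theorem 1, $L_k(\hat v_k)^r\le2A/\delta$ with probability at least $1-\delta/2$.

For each $l>k$ apply Theorem 2 to $\zeta=L_l(\check v_l)^{r'}$ and the true partition of $I_l$, with error probability $\delta/(2K)$. We work on the event, of probability at least $1-\delta$, where all these bounds hold.

Fix $l>k$, let $T$ be the statistic of that partition, and put $\Lambda=J\log(K/\delta)$. Since $2\le J\le K$, we have $\Lambda\ge J\log J\ge1$. From (7), (5) and (6),
$$r'\log L_l(\check v_l)\le T+C_1\{\Lambda+J\log(1+T)\},\qquad \log R_l\ge T-C_1\{\Lambda+J\log(1+T)\},$$
where $C_1$ depends only on $A$ and $A'$. For $0<\varepsilon\le1$,
$$J\log(1+T)\le\varepsilon T+J\log(J/\varepsilon)\le\varepsilon T+C_\varepsilon\Lambda .$$
Choose $\varepsilon$ so that $(1+C_1\varepsilon)/r'<(1-C_1\varepsilon)/r$. Then there is a constant $C$ such that $T\ge C\Lambda$ implies $L_l(\check v_l)^r\le R_l$. In that case $\check v_l\in\mathcal C_l$, so $Z_{k,l}\le L_k(\check v_l)$. If $T<C\Lambda$, then $Z_{k,l}\le C\Lambda$ by (4). Now apply (3). □

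### 4.3. Oracle result

From here on the family is *steep*, by which we mean that $\Theta=d'(\Upsilon)$ is the interior of the convex hull of the support of $\nu$. Let $\theta=d'(v)$ be the mean and $V(\theta)=d''(v)$ the variance function. Then
$$L_I(v)=N_I\,\mathcal K(S_I/N_I,\theta),\qquad \mathcal K(x,\theta)=\int_x^\theta\frac{s-x}{V(s)}\,ds .$$
For $x\in\Theta$, $\mathcal K$ is the Kullback–Leibler divergence. We write $c_\pm=\max(\pm c,0)$.

**Condition 2 (Variance function).** *For some real $c$, $V''\le2c$ on $\Theta$.*

All five models of Elagin (2008) satisfy this on their entire parameter range; see Table 1.

**Theorem 4 (Stability and oracle inequality).** *Assume a steep family, Condition 2 and $rc<N_k$. Put*
$$\mathfrak b_k=64\,e^{r|c|}\sup_{h\ge0}h^{2r}(1+h)^3e^{-(1-rc_+/N_k)h}<\infty,$$
*and let $\mathfrak z_k$ be the smallest $z\ge1$ with*
$$\Big(1+\frac{rc_-}{N_k}\Big)z-3\log(1+z)\ge r\log\frac{N_K}{N_k}+2\log(K-k+1)+\log\frac{\mathfrak b_k}A.\tag{9}$$
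*Then, almost surely under every law of the model, SP satisfies*
$$\max_{l\ge k}L_k(\hat v_l)\le\max\{L_k(\hat v_k),\mathfrak z_k\}.\tag{10}$$
*If the predictable means $\theta_t=d'(v_t)$ satisfy the small modelling bias condition $\mathbf E\sum_{t\in I_k}\mathcal K(\theta_t,\theta^\circ)\le\Delta$ for some $\theta^\circ\in\Theta$, then also*
$$\mathbf E\log\Big(1+\frac{L_k(\hat v_K)^r}{\mathfrak z_k^r}\Big)\le\Delta+1+\frac A{\mathfrak z_k^r}.$$

For geometrically growing intervals, as $N_K/N_k\to\infty$,
$$\mathfrak z_k=\frac{r\log(N_K/N_k)}{1+rc_-/N_k}+O\big(\log\log(N_K/N_k)\big).$$

**Proof.** By (3), for (10) it suffices to show $Z_{k,l}\le z:=\mathfrak z_k$ for $l>k$. Write $n=N_k$, $x=S_k/N_k$ and $y=S_l/N_l$. Let $T$ be the statistic of the partition $\{I_l\setminus I_k,I_k\}$.

If $y$ is an endpoint of $\Theta$, all observations in $I_l$ equal $y$, and $Z_{k,l}\le T=0$. Otherwise put $\tau=n\mathcal K(x,y)$. Evaluating (2) at the parameter with mean $y$, and using (5) and (6), gives
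$$Z_{k,l}\le\tau\le T,\qquad R_l\ge\frac{A\,e^\tau}{64\,(l-k+1)^2(1+\tau)^3}.\tag{11}$$

We may therefore assume $\tau=z+h$ with $h>0$. Choose $u$ between $x$ and $y$ with $n\mathcal K(x,u)=z$. Lemma 1 in the Appendix gives
$$N_l\mathcal K(y,u)\le\frac{N_l}n\,h^2\exp\Big\{\frac{c_+h+|c|-c_-z}n\Big\}.$$
By (9), (11) and $1+\tau\le(1+z)(1+h)$, the $r$-th power of the right side is at most $R_l$. So the parameter with mean $u$ belongs to $\mathcal C_l$, and $Z_{k,l}\le z$.

For the last claim we use Lemma 2 of Elagin (2008): $\mathbf E\log(1+\zeta)\le\Delta+\mathbf E_0\zeta$ whenever $\zeta\ge0$ and the divergence of $\mathbf P$ from $\mathbf P_0$ is at most $\Delta$. By the chain rule and convexity, the law of the observations in $I_k$ has divergence at most $\Delta$ from the homogeneous law with mean $\theta^\circ$. Take $\zeta=1+L_k(\hat v_k)^r/\mathfrak z_k^r$, and apply (10) and Theorem 1. □

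## 5. Applications and examples

Throughout this section $K=2$, $x=S_1/n$, $y=S_2/N$, and $r$ and $A$ are fixed. Each family has its full parameter range. The symbols $\theta_a,\theta_b,\check\theta$ denote the means belonging to $a,b,\check v$.

The upper bounds use SP, for which $L_1(\hat v_2)\le\max\{A^{1/r},Z_{1,2}\}$. For the lower bounds, a net consisting of the single point $a$ is enough. Indeed $d\mathbf Q_{a,b}/d\mathbf P_a\le e^{L_1(a)}$, so any estimate $\check v=\check v_2$ satisfying Condition 1 has
$$L_2(\check v)^r=O_P(1)\,e^{L_1(a)}\quad\text{under }\mathbf Q_{a,b},\tag{12}$$
uniformly in $a,b,n,N$ and the estimate.

### 5.1. The five standard models

| Model | $V(\theta)$ | $c$ | $\lim_{N\to\infty}\mathfrak p(n,N)/\log N$ |
|---|---|---|---|
| Gaussian | $1$ | $0$ | $r$ |
| Poisson | $\theta$ | $0$ | $r$ |
| Bernoulli | $\theta(1-\theta)$ | $-1$ | $nr/(n+r)$ |
| Exponential | $\theta^2$ | $1$ | $r$ if $r<n$, otherwise $\infty$ |
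| Volatility | $2\theta^2$ | $2$ | $r$ if $r<n/2$, otherwise $\infty$ |

TABLE 1. *The price of adaptation for fixed $n$.*

The last two rows are gamma families with shapes $\kappa=1$ and $\kappa=1/2$. For general shape, $V(\theta)=\theta^2/\kappa$.

**Theorem 5 (Exact constants).** *The limits in Table 1 hold for every fixed $n$. In the gamma family with shape $\kappa$, the limit is $r$ if $r<\kappa n$. If $r\ge\kappa n$, then $\mathfrak p(n,N)=\infty$ for every $N>n$.*

**Proof.** All finite upper bounds follow from Theorem 4.

*Gaussian, Poisson and gamma models.* Fix $a$ and $0<\gamma<r$. Choose $b$ with $n\mathcal K(\theta_b,\theta_a)=\gamma\log N$, taking $\theta_b\to\infty$ in the first two models and $\theta_b\to0$ in the third.

The variable $L_1(a)-L_1(b)$ has mean $\gamma\log N$ and variance $n(b-a)^2d''(b)$. In the three models this variance is $O(\log N)$, $O(\log N\log\log N)$ and $O(1)$ respectively. By (1), $L_1(a)=(\gamma+o_P(1))\log N$.

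Now (12) gives $\mathcal K(y,\check\theta)=o_P(1)$. Since $S_1=O_P(\log N)$, we have $y\to\theta_a$, and hence $\check v\to a$, in probability. Consequently
$$L_1(\check v)=L_1(a)-(\check v-a)S_1+n\{d(\check v)-d(a)\}=(\gamma+o_P(1))\log N .$$
Let $\gamma\uparrow r$.

*Bernoulli model.* Take $\theta_a=N^{-\gamma}$ with $0<\gamma<r/(n+r)$, and $\theta_b=1-1/N$. With probability tending to one, $x=1$, so that $L_1(v)=n\log(1/\theta)$. By (12),
$$N\mathcal K(y,\check\theta)=O_P(N^{n\gamma/r})=o_P(N^{1-\gamma}).$$
Also $y=O_P(N^{-\gamma})$ and $\mathcal K(y,\theta)\ge(\sqrt y-\sqrt\theta)^2$. Thus $\check\theta=O_P(N^{-\gamma})$, and $L_1(\check v)\ge n\gamma\log N-O_P(1)$. Let $\gamma\uparrow r/(n+r)$.

*Gamma model with $r\ge\kappa n$.* Here $\mathcal K(x,\theta)=\kappa\{x/\theta-1-\log(x/\theta)\}$. Suppose that $\check v$ attains a finite $z$ in the definition of the price. Take $\theta_a=1$ and $\theta_b=\theta<1$. The laws of $x/\theta$ and $S_2-S_1$ do not depend on $\theta$. So for some $M>1$ and all $\theta$, the event
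$$E_\theta=\{L_1(\check v)\le z,\ \ M^{-1}\le x/\theta\le M,\ \ y\ge M^{-1}\}$$
has $\mathbf Q_{a,b}$-probability at least $1/4$.

On $E_\theta$ we have $\check\theta\le C\theta$, and hence $L_2(\check v)\ge1/(C'\theta)$ for small $\theta$. Furthermore,
$$\frac{d\mathbf P_a}{d\mathbf Q_{a,b}}=\theta^{\kappa n}e^{\kappa S_1(1/\theta-1)}\ge\theta^{\kappa n}.$$
It follows that $\mathbf E_a[L_2(\check v)^r\mathbf 1_{E_\theta}]\ge\theta^{\kappa n-r}/(4C'^r)$. The events with $\theta=M^{-3j}$, $j\ge1$, are disjoint. Summing over them gives $\mathbf E_aL_2(\check v)^r=\infty$, a contradiction. □

A new procedure is needed for the Poisson row. Suppose that LMS, SA or LCP is run with plain averages as weak estimates, with a third interval for LCP. Consider equal counts on $I_2\setminus I_1$ and zeros elsewhere. For any finite critical values, large enough counts make each method stop at the first weak estimate, which is $0$. This event has positive probability, and $\mathcal K(y,0)=\infty$ for $y>0$. So no finite critical values give these methods the propagation property.

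### 5.2. Inverse Gaussian model

Let $\nu$ be the law of the time at which standard Brownian motion first reaches level one. Then $d(v)=-\mu$ with $\mu=\sqrt{-2v}=1/\theta$, and
$$L_I(v)=\frac12\Big(\mu\sqrt{S_I}-\frac{N_I}{\sqrt{S_I}}\Big)^2,\qquad \mathcal K(x,\theta)=\frac{(x-\theta)^2}{2x\theta^2}.$$
This waiting time model doubles the Gaussian price, however long the short interval is.

**Theorem 6 (Doubled price).** *In the inverse Gaussian model, $\mathfrak p(n,N)=(2r+o(1))\log(N/n)$ as $N/n\to\infty$, uniformly in $n$.*

**Proof.** Put $\rho=N/n$ and $\tau=n\mathcal K(x,y)$.

*Upper bound.* We have $N\mathcal K(y,x)=\rho\tau y/x$. If $y\ge2x$, then $\tau\ge n/(8x)$. Hence $y/x\le\max\{2,8\tau y/n\}$.

Every $P_v$ is stochastically smaller than $\nu$, and a sum of $N$ draws from $\nu$ is distributed as $N^2$ times one draw. So with probability at least $1/2$ we have $y\le CN$, and then
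$$N\mathcal K(y,x)\le C'\rho^2(1+\tau)^2.$$
If the $r$-th power of this bound is at most $R_2$, then $Z_{1,2}=0$. Otherwise (11) gives $Z_{1,2}\le\tau\le(2r+o(1))\log\rho$.

*Lower bound.* Let $n\mu_b/2=\gamma\log\rho$ with $0<\gamma<2r$. Choose $\mu_a\le1/N$ so small that the law of the earlier observations is within $o(1)$ of $\nu^{\otimes(N-n)}$ in total variation.

The sum $S_1$ has mean $n/\mu_b$ and variance $n/\mu_b^3$, so $n^2/(2S_1)=(\gamma+o_P(1))\log\rho$. Therefore
$$L_1(v)=(\gamma+o_P(1))\log\rho\quad\text{uniformly over }\mu\le1/n.$$
By (12), $L_2(\check v)=o_P(\rho^2)$. Since $N^2/S_2=O_P(1)$,
$$\check\mu\le N/S_2+\sqrt{2L_2(\check v)/S_2}=o_P(1/n).$$
Hence $L_1(\check v)=(\gamma+o_P(1))\log\rho$. Let $\gamma\uparrow2r$. □

### 5.3. Gaussian model with shocks

Let $\psi$ be continuous on $[1,\infty)$, with $\psi(s)-\log s$ nondecreasing and tending to infinity. Put $X=e^{\psi(1/U)}$, where $U$ is uniform on $(0,1)$. Then $\mathbf P\{X>e^{\psi(s)}\}=1/s$ and $\mathbf EX=\infty$.

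Let $\nu$ be the law of a standard normal variable plus a Poisson(1) number of independent copies of $X$, called shocks. Then
$$d(v)=v^2/2+\mathbf Ee^{vX}-1,\qquad v<0.$$
The family is steep with $\Theta=\mathbb R$. Its variance function is increasing and at least one.

**Theorem 7 (Arbitrarily large finite price).** *In this family, for fixed $n$ and $N\to\infty$,*
$$(r-o(1))\,\psi(N)\le\mathfrak p(n,N)\le(r+o(1))\,\psi(2N).$$

Thus $\psi(s)=\lambda\log s$ gives $\lambda$ times the Gaussian price, for any $\lambda>1$. The choice $\psi(s)=s^\lambda+\log s$ gives a price of order $N^\lambda$, for any $\lambda>0$.

**Proof.** *Upper bound.* Put $M=e^{\psi(2N)}$, so that $M/N\to\infty$. The sum $S_2$ is stochastically smaller than a sum of $N$ draws from $\nu$. In that sum, no shock exceeds $M$ with probability $e^{-1/2}$. The shocks not exceeding $M$ have expected total
$$N\int_1^{2N}e^{\psi(s)}s^{-2}\,ds\le\tfrac12M\log(2N),$$
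and the Gaussian part is $O_P(\sqrt N)$. So $S_2\le M\log^2N$ with probability at least $e^{-1/2}-o(1)>1/2$.

Fix $\varepsilon>0$ and put $z=(1+\varepsilon)r\log M$. By (11) we may assume $n\mathcal K(x,y)=z+h$ with $h>0$. Take $u$ as in Lemma 1. If $x>y$, that lemma gives $|y-u|/|u-x|\le h$. If $x<y$, then $V\ge1$ gives $u-x\ge\sqrt{2/n}$, while $V\le V(0)$ on $(-\infty,0]$ gives $y-u\le y_++\sqrt{2V(0)h/n}$.

In both cases, on the event above, Lemma 1 yields
$$N\mathcal K(y,u)\le CN(1+y_+)(1+h)^2\le C'M(\log N)^2(1+h)^2 .$$
By (11), the $r$-th power of this bound is at most $R_2$ for large $N$, uniformly in $h$. Hence $Z_{1,2}\le z$.

*Lower bound.* Take $b<0$ with $nb^2/2=\gamma\psi(N)$, where $0<\gamma<r$. Choose $a\in(-1,0)$ so that the law of the earlier observations is within $o(1)$ of $\nu^{\otimes(N-n)}$ in total variation.

Under $P_b$ the shock intensity $\mathbf Ee^{bX}$ tends to zero, so $S_1=nb+O_P(1)$. Together with (1) and $|d(v)-v^2/2|\le1$, this gives
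$$L_1(v)=(\gamma+o_P(1))\psi(N)\quad\text{uniformly over }v\in[-1,0).$$
By (12), $L_2(\check v)=o_P(e^{\psi(N)})$.

With probability $1-e^{-1}-o(1)$, an earlier shock exceeds $e^{\psi(N)}$ and
$$\ell_2(-1/2)-\ell_2(-1)=S_2/2-O(N)\ge e^{\psi(N)}/3 .$$
By concavity of $\ell_2$, we then have $L_2(v)\ge e^{\psi(N)}/3$ for all $v\le-1$. So with probability at least $1-e^{-1}-o(1)>1/2$, we have $\check v>-1$ and $L_1(\check v)\ge(\gamma-o(1))\psi(N)$. Let $\gamma\uparrow r$. □

### 5.4. Logarithmic series model

In the gamma family, a longer first interval makes the price finite. For Fisher's logarithmic series distribution no choice of intervals does. Here $\nu\{j\}=1/j$ for $j\ge1$, and $e^{d(v)}=\lambda(v):=-\log(1-e^v)$ for $v<0$.

**Theorem 8 (No adaptation).** *In the logarithmic series model, $\mathfrak p(n,N)=\infty$ for all $n<N$ and all $r,A>0$.*

**Proof.** Let $b\to-\infty$ and $a\uparrow0$, and write $\lambda=\lambda(a)\to\infty$. We have $P_a\{Y\le e^{\sqrt\lambda}\}\le(1+\sqrt\lambda)/\lambda$. So with probability tending to one, all observations in $I_1$ equal $1$ and $S_2\ge e^{\sqrt\lambda}$. Then $L_1(v)=n\{\log\lambda(v)-v\}$, and (12) gives $L_2(\check v)=O_P(\lambda^{n/r})$.

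Fix $z$. If $L_1(\check v)\le z$ on this event, then $\check v\le-\varepsilon$ for some $\varepsilon>0$ depending only on $z$ and $n$. For large $\lambda$, concavity gives
$$L_2(\check v)\ge\ell_2(-\varepsilon/2)-\ell_2(-\varepsilon)\ge\varepsilon e^{\sqrt\lambda}/2-C .$$
This exceeds every power of $\lambda$. Therefore $\mathbf Q_{a,b}\{L_1(\check v)\le z\}\to0$. □

## Conclusion

In every one-parameter exponential family, the likelihood ratio statistic determines, up to a polynomial factor, how large a fitted likelihood the propagation condition permits after breaks on the grid. Stagewise projection uses nearly all of this freedom. For the five standard models it removes the compactness condition whenever that is possible, with the best leading constant for a fixed short interval. No bound on the price holds for all families.

The comparison in Theorem 3 requires deterministic regimes on the grid and a strictly larger power for the competitor. At equal powers we have only the polynomial gap between (6) and (7).

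## Appendix

**Lemma 1 (Reversing the divergence).** *In a steep family, let $x$ lie in the closure of $\Theta$, let $y\in\Theta$, and let $u$ lie strictly between them. Suppose that $n\mathcal K(x,u)=z\ge1$ and $n\mathcal K(x,y)=z+h<\infty$. Then*
$$n\mathcal K(y,u)\le h\,\frac{|y-u|}{|u-x|}.$$
*Under Condition 2,*
$$\frac{|y-u|}{|u-x|}\le h\exp\Big\{\frac{c_+h+|c|-c_-z}{n}\Big\}.$$
*The last bound also holds with $c=0$, without Condition 2, if $V$ does not increase on the way from $x$ to $y$.*

**Proof.** By reflection we may assume $x<u<y$. On $[u,y]$ we have $y-s\le(s-x)(y-u)/(u-x)$. Dividing by $V(s)$ and integrating proves the first claim.

Put $g(s)=V(s)/(s-x)$. Under Condition 2, the function $V(s)-c(s-x)^2$ is concave on $(x,y]$ and has a nonnegative limit at $x$. Its ratio to $s-x$ is therefore nonincreasing, which means $g'\le c$. If instead $V$ is nonincreasing, then $g'\le0$ directly.

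Use $p=n\mathcal K(x,s)$ as a coordinate. Then $ds/dp=g/n$ and $d\log g/dp=g'(s)/n\le c/n$. So $ge^{-cp/n}$ is nonincreasing in $p$, and
$$\frac{y-u}{u-x}=\frac{\int_z^{z+h}g\,dp}{\int_0^zg\,dp}\le\frac{\int_z^{z+h}e^{cp/n}\,dp}{\int_0^ze^{cp/n}\,dp}.$$
For $c\ge0$, the last numerator is at most $he^{c(z+h)/n}$ and the denominator is at least $e^{c(z-1)/n}$. For $c<0$, they are at most $he^{cz/n}$ and at least $e^{c/n}$ respectively. □
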